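# THE RESOLUTION LIMIT OF PHASELESS SUPER-RESOLUTION, WITH AND WITHOUT MASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Phaseless super-resolution seeks $k$ point sources from the magnitudes of their low-frequency Fourier coefficients. We determine how strongly noise is amplified when the sources are closer than the Rayleigh length. The sources have complex amplitudes and form $L$ clusters of width proportional to $\Delta$, whose rough locations are known and have distinct differences. The number of samples $K\ge 2k^2$ is fixed, and $\Delta\to0$.

For almost every shape of the clusters, noise $\varepsilon$ below a small multiple of $\Delta^{E+1}$ causes an error of exact order $\varepsilon\Delta^{-E}$, where
$$E=\max\left\{\left\lceil \frac{3k_{\max}}2\right\rceil,\ \left\lceil\frac{3k-2}{2L-1}\right\rceil\right\}-1$$
and $k_{\max}$ is the size of the largest cluster. Three known masks remove the second term, and no fixed set of smooth masks does better. For one cluster $E=3k-3$, and $3k-1$ samples attain this rate if bounds on the amplitudes and the width are known. We also find the exact exponent for real amplitudes (at smaller noise levels), and for one cluster with sufficiently many sources in any dimension. The results are information-theoretic, and the constants depend on the shape.

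***Index Terms*—** Phaseless super-resolution, resolution limit, masks, clustered sources, moments.

## 1. INTRODUCTION

A far-field detector records only Fourier intensities, and diffraction confines them to low frequencies. Experiments show that sparse objects can nevertheless be reconstructed well below the diffraction limit [2]. What limits the resolution is noise.

When phases are measured, this limit is well understood. In the worst case, a cluster of $\ell$ sources with spacing $\Delta$ amplifies noise by $\Delta^{-(2\ell-1)}$, and the largest cluster governs the problem [3–6]. Two sources with complex amplitudes are studied further in [7].

For phaseless data, Jaganathan, Saunderson, Fazel, Eldar and Hassibi [1] showed that three masks restore the phases of non-vanishing Fourier coefficients. They left open the error caused by noise and the comparison of different sets of masks. In this work, we answer both questions for generic sources below the Rayleigh length, including the case of no masks. In the setting of the abstract, the answer has three features.

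- For one cluster, discarding the masks roughly squares the amplification: the exponent grows from $\lceil 3k/2\rceil-1$ to $3k-3$. It stays linear in $k$, although the autocorrelation has $k^2-k+1$ unresolved spikes.
- Distant clusters help to resolve each other. If some cluster is at most half the size of the largest, then smooth masks do not improve the exponent at all.
- The masks of [1] have the optimal exponent among all fixed sets of smooth masks.

**Existing work:** Without masks, generic signals can be recovered from $\mathcal O(k^2)$ noiseless samples [8, 9], and a noise-aware method is given in [10]. These methods first super-resolve the autocorrelation. For one cluster, that step alone has exponent at least $k^2-k$ (Section 4). The masked approach of [1] was developed further for separated sources in [11, 12]. Stability from complete periodic data on a grid is studied in [13]. We know of no earlier matching bounds for phaseless data from colliding sources.

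We use several known ideas. Reduction to moments is standard when phases are available [5]. Lemma 3.2 is the classical factorization argument for homometric sets [14]. Lemma 3.3 adapts a principle from the identifiability of differential equations [15]. Lemma 3.10 uses the stationarity argument for secant varieties [16, 17].

Section 2 defines the model and the error. Section 3 develops the framework and proves the theorems. Section 4 gives examples, and Section 5 lists open questions.

## 2. PROBLEM SETUP

Fix centers $T_1,\dots,T_L\in\mathbb R/\mathbb Z$ and a radius $0<\rho<1/4$. Let $\mathcal D$ consist of $0$ and the differences $T_a-T_b$, $a\neq b$. We assume throughout that these $L^2-L+1$ points are distinct, and that the closed arcs of radius $2\rho$ around them are disjoint. For $L=1$, this is only the usual oversampling condition.

A *shape* is a tuple $\mu=(\mu_1,\dots,\mu_L)$ of measures $\mu_a=\sum_{j=1}^{k_a}c_{aj}\delta_{\tau_{aj}}$, with $c_{aj}\in\mathbb C$ and $\tau_{aj}\in\mathbb R$. The true shape has all $k_a\geq1$ and $k=\sum_a k_a\ge2$. The signal and its measurements are
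$$x=\sum_{a,j}c_{aj}\,\delta_{T_a+\Delta\tau_{aj}},\qquad Z[m]=\Big|\int e^{-2\pi imt}\,dx(t)\Big|^2,\quad 0\le m\le K-1. \tag{1}$$
The super-resolution factor is $1/(K\Delta)$.

A signal is *admissible* if it has at most $k$ atoms, each within distance $\rho$ of a center. Its amplitudes, and the division of its atoms among the clusters, are unrestricted. Given data $\tilde Z$ with entrywise noise at most $\varepsilon/2$, we consider
$$\begin{aligned}&\text{find}&&\text{an admissible }x'\\&\text{subject to}&&|Z'[m]-\tilde Z[m]|\le\varepsilon/2\quad\text{for }0\le m\le K-1.\end{aligned}\tag{2}$$
Here $Z'$ and $\mu'$ denote the measurements and the shape of $x'$.

Write $(\sum c_j\delta_{\tau_j})^*=\sum\bar c_j\delta_{-\tau_j}$. The *trivial ambiguities* are a global phase, a common translation and, for $L\le2$, the reflection $\mu_a\mapsto\mu_{L+1-a}^*$. Shapes related by them are *equivalent*.

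Let $\operatorname{dist}(\mu,\mu')$ be the largest difference between corresponding amplitudes or positions, minimized over labelings and trivial ambiguities, and capped at $1$. It equals $1$ if the cluster sizes cannot be matched. Positions are thus measured in units of $\Delta$. Define
$$\operatorname{err}(\Delta,\varepsilon)=\sup\big\{\operatorname{dist}(\mu,\mu'):\ x'\text{ admissible},\ \|Z-Z'\|_\infty\le\varepsilon\big\}.$$
Every solution of (2) has error at most $\operatorname{err}(\Delta,\varepsilon)$. Conversely, no method can exclude any $x'$ in this supremum, since the data $(Z+Z')/2$ could come from either signal.

We say that $\mu$ *has exponent $E$* if there is a constant $C$ such that, for all small $\Delta$,
$$\operatorname{err}(\Delta,\varepsilon)\ \ge\ C^{-1}\min\{1,\varepsilon\Delta^{-E}\}\qquad\text{for all }\varepsilon>0,\tag{3}$$
$$\operatorname{err}(\Delta,\varepsilon)\ \le\ C\varepsilon\Delta^{-E}\qquad\text{for }\varepsilon\le C^{-1}\Delta^{E+1}.\tag{4}$$
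Constants may depend on everything except $\Delta$, $\varepsilon$ and $x'$. "Almost every" refers to Lebesgue measure on the amplitudes and positions.

## 3. METHODOLOGY

### 3.1. From Intensities to Moments

The autocorrelation of $x$ has one cluster at each $D\in\mathcal D$. Their shapes are
$$\nu_{T_a-T_b}=\mu_a*\mu_b^*\quad(a\ne b),\qquad \nu_0=\sum_a\mu_a*\mu_a^*.$$
Let $M_n=(M_{n,D})_{D\in\mathcal D}$, where $M_{n,D}=\int\tau^n\,d\nu_D$, and let $M_{\le n}=(M_0,\dots,M_n)$. These moments are polynomials in the real parameters of $\mu$, and they are invariant under the trivial ambiguities. Moreover,
$$Z[m]=\sum_{D\in\mathcal D}e^{-2\pi imD}\sum_{n\ge0}\frac{(-2\pi im\Delta)^n}{n!}M_{n,D}.\tag{5}$$

**Lemma 3.1.** *If $K\ge2k^2$, then any two admissible signals satisfy*
$$\Delta^n|M_n(\mu)-M_n(\mu')|\le C_n\|Z-Z'\|_\infty .$$

*Proof.* The entries of $Z-Z'$ are Fourier coefficients of a measure $\sigma$ with at most $2k^2$ atoms, all lying in the arcs around $\mathcal D$. Let $H$ equal $(t-D)^n$ on the arc around $D$, and $0$ on the other arcs. As a function of $z=e^{-2\pi it}$, it is holomorphic on a fixed neighborhood of the arcs.

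Let $\Pi(z)$ be the monic polynomial whose roots are the atoms of $\sigma$. Using a fixed contour that surrounds the arcs within this neighborhood, set
$$Q(z)=\frac1{2\pi i}\oint H(\zeta)\,\frac{\Pi(\zeta)-\Pi(z)}{(\zeta-z)\,\Pi(\zeta)}\,d\zeta .$$
This polynomial has degree less than $K$ and equals $H$ at the atoms. Its coefficients are bounded independently of the atoms. Hence $\Delta^n(M_{n,D}(\mu)-M_{n,D}(\mu'))=\int Q\,d\sigma$ is a bounded linear combination of the entries of $Z-Z'$. □

**Lemma 3.2.** *Suppose $\mu$ has non-zero amplitudes and rationally independent positions. If $\mu'$ has at most $k$ atoms and $M_n(\mu')=M_n(\mu)$ for all $n$, then $\mu'$ is equivalent to $\mu$.*

*Proof.* Let $e_1,\dots,e_L$ be the standard basis of $\mathbb Z^L$. Put $F=\sum c_{aj}\delta_{(e_a,\tau_{aj})}$ on $\mathbb Z^L\times\mathbb R$, and define $F'$ likewise. The moments determine every $\nu_D$, so $F*F^*=F'*F'^*$. This measure has $k^2-k$ atoms away from the origin. Therefore every difference of two atoms of $F'$ is a difference of two atoms of $F$.

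After translations, $F$ and $F'$ thus lie in the group algebra of the lattice generated by these differences. This is a ring of Laurent polynomials in $k-1$ variables, in which $F=c_1+c_2X_2+\dots+c_kX_k$ is irreducible. By unique factorization, $F'$ is a multiple of a translate of $F$ or $F^*$, and the multiplier has modulus one.

Finally, the set $\{e_1,\dots,e_L\}$ is preserved by no non-zero translation. It is preserved by a point reflection only if $L\le2$. □

### 3.2. Analysis Framework

Normalize shapes so that the first atom has position $0$ and a real amplitude. This leaves $p=3k-2$ real parameters. Let $\mathcal P_0=\mathbb R^p$ be the parameter space for the true cluster sizes. Let $\mathcal P$ be the disjoint union of such spaces over all divisions of $k$ atoms among the clusters. Zero amplitudes are allowed, so $\mathcal P$ represents every shape with at most $k$ atoms, up to equivalence.

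For almost every $\mu\in\mathcal P_0$ and all nearby $\mu'\in\mathcal P_0$, the quantity $\operatorname{dist}(\mu,\mu')$ is comparable to the Euclidean distance. Indeed, distinct moduli and distinct positions rule out relabeling and reflection, and the first atom pins down the phase and the translation.

The *critical order* is the least $n$ for which the differential of $M_{\le n}$ is injective at some point of $\mathcal P_0$. It is then injective almost everywhere. The next lemma shows that one further order turns this local property into a global one.

**Lemma 3.3.** *Let $E$ be the critical order. For almost every $\mu\in\mathcal P_0$, the following holds. If $\mu^{(j)}\in\mathcal P$ and $M_{\le E+1}(\mu^{(j)})\to M_{\le E+1}(\mu)$, then $\operatorname{dist}(\mu,\mu^{(j)})\to0$.*

*Proof.* Choose $p$ real coordinates of $M_{\le E}$ whose Jacobian is not identically zero on $\mathcal P_0$. They define a map $G:\mathcal P\to\mathbb R^p$. The preimage in $\mathcal P_0$ of any null set is null.

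*Step 1: no escape to infinity.* On each component of $\mathcal P$, the set
$$\big\{\big(v/\sqrt{1+|v|^2},\,G(v)\big):v\in\mathbb R^p\big\}$$
is semialgebraic of dimension $p$. Its frontier has dimension less than $p$ [18, Prop. 2.8.13]. The limits of $G$ along sequences tending to infinity lie in a projection of this frontier, so they form a null set. For almost every $\mu$, the sequence $\mu^{(j)}$ is therefore bounded. It remains to show that $M_{\le E+1}(\mu')=M_{\le E+1}(\mu)$ implies that $\mu'$ is equivalent to $\mu$.

*Step 2: competitors come in families.* By Sard's theorem, for almost every $\mu$ the point $G(\mu)$ is a regular value of $G$ on all of $\mathcal P$. The pairs of regular points with equal values of $G$ are covered by the graphs of countably many analytic maps $\psi$. Each is defined on a ball in $\mathcal P_0$ and satisfies $G\circ\psi=G$.

For each $\psi$, the equation
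$$M_{\le E+1}\circ\psi=M_{\le E+1}\tag{6}$$
holds either identically or only on a null set. After discarding these null sets, we may assume that $\mu'=\psi(\mu)$ and that (6) holds identically.

*Step 3: shifting the frequency.* The flow $c_{aj}\mapsto c_{aj}e^{is\tau_{aj}}$ preserves the normalization. Its vector field $V$ on $\mathcal P$ satisfies
$$VM_n=iM_{n+1}.$$
Thus $VG$ is a linear function of $M_{\le E+1}$, and (6) gives
$$(VG)\circ\psi=VG=V(G\circ\psi).$$
The differential of $G$ is invertible on the image of $\psi$, so $d\psi(V)=V\circ\psi$. Consequently, whenever $M_n\circ\psi=M_n$, we have
$$iM_{n+1}\circ\psi=(VM_n)\circ\psi=V(M_n\circ\psi)=iM_{n+1}.$$
By induction, all moments of $\mu$ and $\mu'$ agree. Lemma 3.2 finishes the proof. □

**Proposition 3.4.** *If $K\ge2k^2$ and the critical order is $E\geq 1$, then almost every shape has exponent $E$.*

*Proof.* Suppose $\|Z-Z'\|_\infty\le\varepsilon\le\eta\Delta^{E+1}$. By Lemma 3.1, the moments $M_{\le E+1}$ of the two shapes differ by $\mathcal O(\eta)$. For small $\eta$, Lemma 3.3 places a shape equivalent to $\mu'$ in a neighborhood of $\mu$ on which $G$ is bi-Lipschitz. Lemma 3.1 then gives
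$$\operatorname{dist}(\mu,\mu')\le C|G(\mu)-G(\mu')|\le C'\varepsilon\Delta^{-E}.$$

For the lower bound, $M_{\le E-1}$ has constant rank less than $p$ near almost every $\mu$. Hence it is constant along a smooth unit-speed curve $\mu(s)$ in $\mathcal P_0$ with $\mu(0)=\mu$. By (5), the measurements change by $\mathcal O(s\Delta^E)$ along this curve. Taking $s$ to be a small multiple of $\min\{1,\varepsilon\Delta^{-E}\}$ proves (3). □

### 3.3. The Exponent Without Masks

To a cluster we associate $f(\omega)=\sum_jc_je^{i\tau_j\omega}$, for real $\omega$. We write $\delta f$ for its first-order change under a perturbation of the amplitudes and positions. The symbol $\equiv$ means equality of Taylor coefficients at $0$ up to order $n$.

We use the following consequence of Descartes' rule of signs. Take evaluations at distinct positive points, together with derivatives at some of those points, for a total of $N$ functionals. These functionals are independent on the span of any $N$ monomials.

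**Lemma 3.5.** *Let $n\ge1$, and let $I\subseteq\{2,\dots,n\}$ be an interval, possibly empty, with $3\ell+|I|\le2n+2$. There is a cluster of $\ell$ atoms with $f(0)\ne0$ and the following property. If $\delta f/f\equiv i\theta$ for a real polynomial $\theta$ whose exponents lie in $I$, then the perturbation and $\theta$ are zero.*

*Proof.* Put $r=\ell-1$ and take one dominant atom:
$$f(\omega)=1+\eta\sum_{j=1}^r\gamma_je^{i\tau_j\omega},\qquad 0<\tau_1<\dots<\tau_r,\quad\gamma_j\in\{1,i\}.\tag{7}$$
Perturb its amplitude by $u\in\mathbb C$ and its position by $v\in\mathbb R$. Perturb the other amplitudes by $\alpha_j+i\beta_j$ and the other positions by $\xi_j/\eta$. Then
$$\delta f=u+iv\omega+\sum_j(\alpha_j+i\beta_j+i\omega\gamma_j\xi_j)e^{i\tau_j\omega}$$
does not depend on $\eta$. Injectivity of a linear map is an open condition, so it suffices to treat the limit $\eta=0$. There the equation reads $\delta f\equiv i\theta$.

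For $l\ge1$, the coefficient of $(i\omega)^l/l!$ in $\delta f$ is $A_l+iB_l$, with $v$ added when $l=1$. Here
$$A_l=\sum_j\alpha_j\tau_j^l+\sum_{\gamma_j=1}\xi_j\,l\tau_j^{l-1},\qquad B_l=\sum_j\beta_j\tau_j^l+\sum_{\gamma_j=i}\xi_j\,l\tau_j^{l-1}.$$
The equation forces $A_l=0$ on $J_A$ and $B_l=0$ on $J_B$, where
$$J_A=\{2,\dots,n\}\setminus\{l\in I\text{ odd}\},\qquad J_B=\{1,\dots,n\}\setminus\{l\in I\text{ even}\}.$$

We have $|J_A|+|J_B|=2n-1-|I|\ge3r$. Since $I$ is an interval, $0\le|J_B|-|J_A|\le2$. Both sets therefore have at least $r$ elements, and we can write $r=r_A+r_B$ with
$$r+r_A\le|J_A|,\qquad r+r_B\le|J_B|,\qquad r_A,r_B\geq0 .$$
Let $r_A$ of the $\gamma_j$ equal $1$ and the rest equal $i$. Descartes' rule gives $\alpha=\beta=\xi=0$. The coefficients of orders $0$ and $1$ then give $u=v=0$. □

**Theorem 3.6.** *Without masks, and with $K\ge2k^2$, almost every shape has exponent*
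$$E=\max\left\{\left\lceil \frac{3k_{\max}}2\right\rceil,\ \left\lceil\frac{3k-2}{2L-1}\right\rceil\right\}-1 .$$

*Proof.* By Proposition 3.4, it suffices to show that $E$ is the critical order. That order is positive, because $M_0$ does not involve the positions. Let $n\ge1$.

*The kernel.* The moments $M_{\le n}$ are, up to constant factors, the Taylor coefficients of $f_a\bar f_b$ $(a\ne b)$ and of $\sum_a|f_a|^2$. Assume that the numbers $|f_a(0)|$ are distinct and non-zero, and put $g_a=\delta f_a/f_a$. A perturbation lies in the kernel of the differential exactly when
$$g_a+\bar g_b\equiv0\quad(a\ne b),\qquad\sum_a|f_a|^2\operatorname{Re}g_a\equiv0 .$$
These equations force $\operatorname{Re}g_a\equiv0$ for all $a$. This is immediate for $L=1$. For $L=2$ it follows from $|f_1(0)|\ne|f_2(0)|$, and for $L\ge3$ from the first group of equations. The kernel is therefore described by
$$g_1\equiv\dots\equiv g_L\equiv i\theta\tag{8}$$
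for a real polynomial $\theta=\sum_{l\le n}\theta_l\omega^l$.

The global phase and the translation account for $\theta_0$ and $\theta_1$. So the differential is injective on normalized shapes if and only if (8), with $\theta_0=\theta_1=0$, has only the zero solution.

*Necessity.* This system has $2L(n+1)$ real equations in $3k+n-1$ unknowns. With $\theta=0$, cluster $a$ alone gives $2(n+1)$ equations in $3k_a$ unknowns. Hence we need
$$2n+2\ge3k_{\max},\qquad\sum_a(2n+2-3k_a)\ge n-1.\tag{9}$$
Together, these inequalities say that $n\ge E$.

*Sufficiency.* Given (9), split $\{2,\dots,n\}$ into consecutive intervals $I_1,\dots,I_L$ with $|I_a|\le2n+2-3k_a$. Choose cluster $a$ by Lemma 3.5 with $I=I_a$.

Let $\mathcal N_a$ be the space of vectors $(\theta_2,\dots,\theta_n)$ for which $g_a\equiv i\theta$ is solvable. It meets the coordinate subspace $\mathbb R^{I_a}$ only at zero. So there is an $|I_a|\times(n-1)$ matrix $R_a$ that annihilates $\mathcal N_a$ and whose columns indexed by $I_a$ form the identity.

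Now dilate cluster $a$ by a factor $s_a>0$. Any solution of (8) then satisfies
$$R_a\operatorname{Diag}(s_a^{-2},\dots,s_a^{-n})\,\theta=0,\qquad a=1,\dots,L.$$
This is a square system. Its determinant is
$$\sum_{(J_1,\dots,J_L)}\pm\prod_a\det\big(R_a[J_a]\big)\,s_a^{-\sum_{l\in J_a}l},$$
where $R_a[J_a]$ denotes the columns in $J_a$, and the sum runs over ordered partitions of $\{2,\dots,n\}$ with $|J_a|=|I_a|$.

The monomial produced by $(I_1,\dots,I_L)$ comes from no other partition. Indeed, $I_1$ is the unique set of its size with the least sum, $I_2$ is the unique such set among the remaining indices, and so on. Its coefficient is $\pm1$, so the determinant is non-zero for some $s_1,\dots,s_L$.

For this choice $\theta=0$, and Lemma 3.5 shows that the perturbation vanishes. Multiplying the clusters by constants makes the $|f_a(0)|$ distinct without affecting this conclusion. □

### 3.4. The Exponent With Masks

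With masks $\varphi_1,\dots,\varphi_R$, we observe (1) for each of the signals $\varphi_jx$. In this subsection, the only trivial ambiguity is the global phase. The masks of [1] are
$$1,\qquad1+e^{2\pi it},\qquad1-ie^{2\pi it}.\tag{10}$$

**Theorem 3.7.** *Let $E_0=\lceil3k_{\max}/2\rceil-1$. For almost every shape:*

*(i) The masks (10), with $K\ge2k$, give exponent $E_0$.*

*(ii) For every fixed finite set of smooth masks and every fixed $K$, the lower bound (3) holds with $E_0$ in place of $E$.*

*Proof.* Let $P_n=(\int\tau^n\,d\mu_a)_a$ be the ordinary moments of the clusters.

(ii) In the largest cluster, the moments of order less than $E_0$ are $2E_0<3k_{\max}$ real functions. Almost every shape thus lies on a smooth unit-speed curve $\mu(s)$ along which $P_{\le E_0-1}$ is constant. The curve is transversal to the global phase, since it fixes $P_0\ne0$. By Taylor's formula, the integral of any fixed smooth function against $x$ changes by $\mathcal O(s\Delta^{E_0})$. This gives (3) as before.

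(i) Let $y_m$ be the Fourier coefficients of $x$. As in [1], linear combinations of the data give $|y_m|^2$ for $0\le m<K$ and $y_m\bar y_{m-1}$ for $1\le m<K$. As $\Delta\to0$, the coefficient $y_m$ tends to $\sum_af_a(0)e^{-2\pi imT_a}$, which is non-zero for almost every shape. So for small $\varepsilon$, after a global rotation, any competitor satisfies $|y'_m-y_m|\le C\varepsilon$ for $0\le m<K$.

The measure $x-x'$ has at most $2k$ atoms. The proof of Lemma 3.1, applied to it, gives $\Delta^n|P_n(\mu)-P_n(\mu')|\le C_n\varepsilon$.

Now repeat Section 3.2 with $P_n$ in place of $M_n$, with all $3k$ parameters and no normalization. We again have $VP_n=iP_{n+1}$, and the full sequence $(P_n)$ determines $\mu$. The critical order is $E_0$, by the count in (ii) and Lemma 3.5 with $I=\emptyset$. This proves (4). □

### 3.5. One Cluster: Samples and Noise Threshold

**Theorem 3.8.** *Let $L=1$, with no masks, and put $E=3k-3$.*

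*(i) Restrict the competitors to $|c_j'|,|\tau_j'|\le B$, where $B$ is any constant exceeding these quantities for $\mu$. Then $K\ge3k-1$ samples give exponent $E$ for almost every shape.*

*(ii) For $k\ge3$, there is a non-empty open set of shapes on which neither the noise threshold in (4) nor the count $3k-1$ can be improved. On this set, for small $\Delta$, we have $\operatorname{err}(\Delta,C\Delta^{E+1})\ge C^{-1}$ for each fixed $K$, and $\operatorname{err}(\Delta,0)\ge C^{-1}$ for $K=3k-2$. This remains true under the restriction in (i) if $B$ is large.*

*Proof.* Let $\nabla$ be the forward difference in $m$. Then
$$\Delta^{-n}\nabla^nZ[0]=\int\Big(\frac{e^{-2\pi i\Delta\tau}-1}{\Delta}\Big)^n d\nu_0=(-2\pi i)^nM_n(\mu)+\Delta\,S_n(\mu,\Delta),\tag{11}$$
where $S_n$ is analytic, including at $\Delta=0$.

(i) The samples provide (11) for $n\le E+1$. If $\varepsilon\le\eta\Delta^{E+1}$, the moments $M_{\le E+1}$ of a bounded competitor differ from those of $\mu$ by $\mathcal O(\eta+\Delta)$. Lemma 3.3 places it near $\mu$. There $S_n$ is Lipschitz, so
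$$\operatorname{dist}(\mu,\mu')\le C\varepsilon\Delta^{-E}+C\Delta\operatorname{dist}(\mu,\mu').$$
This gives (4). The proof of (3) is unchanged.

(ii) Consider shapes $c_0\delta_0+\eta\sum_{j=1}^{k-1}\gamma_j\delta_{\tau_j}$, with $c_0>0$ and $\gamma_j\in\mathbb C$. Define
$$\Psi_\eta(c_0,\gamma,\tau)=(M_0,M_1/\eta,\dots,M_E/\eta).$$
Each $M_l$ is real or purely imaginary according to the parity of $l$, so $\Psi_\eta$ takes values in a real space of dimension $3k-2$. It is polynomial in $\eta$, and
$$\Psi_0=\Big(c_0^2,\ \Big(c_0\sum_j\big(\gamma_j\tau_j^l+\bar\gamma_j(-\tau_j)^l\big)\Big)_{1\le l\le E}\Big).$$
The computation in Lemma 3.5, with $n=E$ and $I=\{2,\dots,E\}$, shows that $\Psi_0$ is a local diffeomorphism at the point chosen there. The map $\Psi_0$ is invariant under $(\gamma_1,\tau_1)\mapsto(\bar\gamma_1,-\tau_1)$, so it is also a local diffeomorphism at the flipped point.

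Fix a small $\eta>0$. By the implicit function theorem, every parameter near the first point has a partner near the flipped point with the same value of $\Psi_\eta$. The two shapes are inequivalent: the dominant atom is an end point of the first and an interior point of the second. By (5), their measurements differ by $\mathcal O(\Delta^{E+1})$.

When $K=E+1$, the data are equivalent to the real numbers (11) for $n\le E$. At $\Delta=0$, these have a non-singular Jacobian at the partner. A second use of the implicit function theorem moves the partner by $\mathcal O(\Delta)$ so that the data agree exactly. □

### 3.6. Real Amplitudes

Suppose that the true and the competing amplitudes are real. The true sources may, in particular, be positive.

**Theorem 3.9.** *Let $K\ge2k^2$, with no masks, and let $E_{\mathbb R}$ be the least $n$ such that*
$$n+1\ge2k_{\max},\qquad L(n+1)\ge2k+\lfloor(n-1)/2\rfloor .$$
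*For one cluster, $E_{\mathbb R}=4k-4$. For almost every real shape, with $E=E_{\mathbb R}$:*

*(i) The lower bound (3) holds.*

*(ii) The bound $\operatorname{err}\le C\varepsilon\Delta^{-E}$ holds for $\varepsilon\le C^{-1}\Delta^{2k^2}$. It holds for all $\varepsilon$ if the competitors are restricted to a small fixed neighborhood of $\mu$.*

*Proof.* There are now $2k-1$ normalized parameters. Since $g_a(-\omega)=\overline{g_a(\omega)}$, each cluster contributes $n+1$ real equations to (8), and $\theta$ is odd. After the translation is removed, $\theta$ has $\lfloor(n-1)/2\rfloor$ coefficients. Both inequalities are thus necessary for injectivity.

For sufficiency, take $\gamma_j=1$ and $\beta_j=0$ in (7). Let $I$ be any set of odd numbers in $[3,n]$ with $2\ell+|I|\le n+1$. Then $|J_A|=n-1-|I|\ge2r$, so the conclusion of Lemma 3.5 holds. The determinant argument of Theorem 3.6 applies to consecutive blocks of odd numbers. Hence the critical order is $E_{\mathbb R}$.

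The proof of Proposition 3.4 now gives (i) and the local claim in (ii). The flow $V$ does not preserve real amplitudes, so Step 3 of Lemma 3.3 is unavailable. However, each $\nu_D-\nu_D'$ has at most $2k^2$ atoms, so equality of $M_{\le2k^2}$ implies equality of all moments. Step 1 and Lemma 3.2 therefore prove Lemma 3.3 with $2k^2$ in place of $E+1$. This gives the remaining claim. □

### 3.7. Higher Dimensions

Let $d\ge2$ and $L=1$. Positions now lie in $\mathbb R^d$, admissible signals are supported in $T_1+[-\rho,\rho]^d$, and $m\in\{0,\dots,K-1\}^d$. The critical order is governed by an interpolation problem of the type studied by Alexander and Hirschowitz [19].

Among real polynomials of degree at most $n$ in $d$ variables, let $W_A$ consist of the even ones without constant term, and $W_B$ of the odd ones. Their dimensions $N_A$ and $N_B$ are both asymptotic to $n^d/(2\,d!)$. A *double point* imposes the vanishing of the value and the gradient. *General* means outside a proper algebraic subset.

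**Lemma 3.10.** *Let $n$ be large in terms of $d$. Let $W$ be $W_A$ or $W_B$, and let $W'\subseteq W$ have codimension $q$. Then $s$ general double points impose independent conditions on $W'$ whenever*
$$(d+1)(s+q)\le\dim W-d(d+1)/2.$$

*Proof.* Let $Y_j\subset W^*$ be the span of the conditions at a general point $\tau_j$. Let $e_s$ be the increase in dimension when $Y_0$ is added to $Y_1+\dots+Y_s$. This sequence is non-increasing.

At $\tau\ne0$, the pairs (value, gradient) of forms of degree $l\geq 1$ fill the hyperplane given by Euler's relation. The forms of two different positive degrees therefore realize all such pairs. In particular, $e_0=d+1$.

Suppose that $0<e_s=e_{s+1}\le d$. The non-zero space $Y=Y_0\cap(Y_1+\dots+Y_s)$ is unchanged when we add $Y_{s+1}$ and then remove $Y_1$. Repeating this exchange shows that $Y$ annihilates the polynomials with $s$ new general double points. By continuity, it does so for every $s$-tuple at which this space of polynomials has its minimal dimension.

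The span of all these spaces is non-zero, since $e_s>0$. It is invariant under $GL_d$, so it is a sum of full spaces of forms. Because $Y$ annihilates it, only one degree occurs. Its dimension is thus $\mathcal O(n^{d-1})$.

A non-zero form of this degree vanishes at $s$ general points, so $s=\mathcal O(n^{d-1})$ as well. Hence $\dim W\le(d+1)s+\mathcal O(n^{d-1})=\mathcal O(n^{d-1})$, which is false for large $n$.

So once $e_s$ drops below $d+1$, it decreases strictly until it reaches $0$, at which point no non-zero polynomial remains. The deficient steps account for at most $d(d+1)/2$ conditions. It follows that $s+q$ general double points are independent on $W$.

On $W'$, their rank drops by at most $q$. The increments on $W'$ are also non-increasing, so the first $s$ of them equal $d+1$. □

**Theorem 3.11.** *For each $d\ge2$ there is $k_0(d)$ with the following property. If $k\ge k_0(d)$ and $K\ge2k^2$, then without masks almost every complex cluster has exponent*
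$$E=\min\Big\{n:\binom{n+d}{d}\ge(d+2)k-d-1\Big\}.$$

*Proof.* Let $M_n$ collect all moments of $\nu_0$ of total degree $n$. Sections 3.1 and 3.2 carry over with $p=(d+2)k-d-1$. In Lemma 3.1, we multiply one-dimensional interpolants. In Lemma 3.3, we use one flow for each coordinate.

Each moment is real or purely imaginary according to its degree, so $M_{\le n}$ has $\binom{n+d}d$ real coordinates. The critical order is therefore at least $E$.

For the converse, put $r=k-1$ and use (7) with $\tau_j\in\mathbb R^d$ and $\gamma_j\in\mathbb C\setminus\{0\}$. Normalize at the dominant atom. At $\eta=0$, the kernel equation is $\operatorname{Re}\delta f\equiv0$. Its constant term determines the perturbation of the dominant amplitude from the others. The remaining terms show that it suffices to make the following $(d+2)r$ elements of $W_A^*\oplus W_B^*$ independent:
$$(\mathrm{ev}_{\tau_j},0),\qquad(0,\mathrm{ev}_{\tau_j}),\qquad\big(\operatorname{Re}\gamma_j\,\partial_l|_{\tau_j},\ \operatorname{Im}\gamma_j\,\partial_l|_{\tau_j}\big),\quad1\le l\le d.\tag{12}$$
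Here $\mathrm{ev}$ denotes evaluation. We must do this whenever $n$ is large and $(d+2)r\le N_A+N_B$. We may take $r$ maximal.

*Allocation.* A point has *type A* if $\gamma_j=1$ and *type B* if $\gamma_j=i$. It is then a double point for one space and a simple point for the other. Write
$$N_A=r+d\,r_A-h,\qquad0\le h<d,\qquad r_B=r-r_A .$$
Then $r+d\,r_B+h\le N_B$, and both $r_A$ and $r_B$ are asymptotic to $r/2$. Using $r_A$ points of type A would put $h$ conditions too many on $W_A$. We transfer these to $W_B$.

*Transfer.* Let $u=\lfloor n/2\rfloor$ and $v=\lfloor u/2\rfloor+1$. On the positive part of each of the first $h$ coordinate axes, place $v$ distinct points:

- $u-v$ points of type A;
- one *mixed* point with $\gamma=1+i\kappa$, counted among the $r_A$ points;
- the remaining point, if there is one, of type B.

The restriction of $W_A$ to an axis has dimension $u$. By Descartes' rule, its dual is spanned by the $v$ evaluations and the $u-v$ axial derivatives of type A. For $\kappa\ne0$, row operations therefore replace the axial functional at the mixed point by $(0,\partial)$. As $\kappa\to0$, its transversal functionals tend to $(\partial_l,0)$.

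It suffices to prove independence in this limit. There the system splits into $N_A$ functionals on $W_A$ and at most $N_B$ functionals on $W_B$.

*Independence.* First consider a linear relation among the $\mathcal O(n)$ functionals on the axes. A monomial $t_a^b\,t_l$, with $b\ge2$ and $l\ne a$, is detected only by the derivatives in direction $l$ on axis $a$. Each parity offers at least $n/2-2\geq v$ such monomials, so the transversal coefficients vanish. Testing with the monomials $t_a^b$ and using Descartes' rule shows that the other coefficients vanish too.

Choose the remaining points to be general. Both $N_A-(d+1)r_A$ and $N_B-(d+1)r_B$ are of order $n^d$. Lemma 3.10 thus applies, with $q=\mathcal O(n)$, to the subspaces annihilated by the functionals on the axes. It shows that the remaining double points add independent conditions. General simple points then add independent conditions as long as the space is not exhausted.

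Independence on $W_A$ and independence on $W_B$ are therefore non-empty Zariski-open conditions on the remaining points. Hence they can be met simultaneously. □

## 4. NUMERICAL EXAMPLES

The table evaluates the exponents of Theorems 3.6, 3.7 and 3.9.

| Cluster sizes | Complex, no masks | Complex, masks (10) | Real, no masks |
|---|---|---|---|
| $(2)$ | 3 | 2 | 4 |
| $(5)$ | 12 | 7 | 16 |
| $(5,5)$ | 9 | 7 | 12 |
| $(5,5,5)$ | 8 | 7 | 11 |
| $(5,2)$ | 7 | 7 | 9 |

For a large planar cluster, Theorem 3.11 gives $E\sim\sqrt{8k}$.

For comparison, suppose that the autocorrelation of one generic cluster on the line is estimated as an unstructured sparse measure. The divided difference on its $k^2-k+1$ atoms is a real, even measure that annihilates polynomials of degree less than $k^2-k$. Adding it changes the data by only $\mathcal O(\Delta^{k^2-k})$. That estimation problem thus has exponent at least $k^2-k$, even when the positions are known. For $k=10$ this is $90$, whereas (2) achieves $27$.

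## 5. CONCLUSIONS AND FUTURE DIRECTIONS

We found the noise exponent of phaseless super-resolution for almost every clustered signal in the model of Section 2. On the line, the information lost with the phases is a single phase function shared by all clusters. Each cluster constrains this function through its sparsity, and masks improve the exponent exactly when these constraints fall short.

Several questions remain. Our constants are not explicit, and the theorems exclude a null set of shapes, so the worst-case behavior is undetermined. For real amplitudes, we do not claim that the global noise threshold $\Delta^{2k^2}$ is sharp. Finally, (2) is non-convex, and we do not know whether its rate can be attained in time polynomial in $k$.

## 6. REFERENCES

[1] K. Jaganathan, J. Saunderson, M. Fazel, Y. C. Eldar and B. Hassibi, "Phaseless super-resolution using masks," IEEE ICASSP (2016).

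[2] A. Szameit et al., "Sparsity-based single-shot subwavelength coherent diffractive imaging," Nature Materials 11 (2012): 455–459.

[3] D. L. Donoho, "Superresolution via sparsity constraints," SIAM Journal on Mathematical Analysis 23 (1992): 1309–1331.

[4] L. Demanet and N. Nguyen, "The recoverability limit for superresolution via sparsity," arXiv:1502.01385 (2015).

[5] D. Batenkov, G. Goldman and Y. Yomdin, "Super-resolution of near-colliding point sources," Information and Inference 10 (2021): 515–572.

[6] W. Li and W. Liao, "Stable super-resolution limit and smallest singular value of restricted Fourier matrices," Applied and Computational Harmonic Analysis 51 (2021): 118–156.

[7] X. He, P. Liu and J. Wang, "Two-point resolution in spectral super-resolution," arXiv:2605.04601 (2026).

[8] Y. Chen, Y. C. Eldar and A. J. Goldsmith, "An algorithm for exact super-resolution and phase retrieval," IEEE ICASSP (2014): 754–758.

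[9] R. Beinert and G. Plonka, "Sparse phase retrieval of one-dimensional signals by Prony's method," arXiv:1701.08947 (2017).

[10] G. Baechler, M. Kreković, J. Ranieri, A. Chebira, Y. M. Lu and M. Vetterli, "Super resolution phase retrieval for sparse signals," arXiv:1808.01961 (2018).

[11] M. Cho, C. Thrampoulidis, W. Xu and B. Hassibi, "Phaseless super-resolution in the continuous domain," arXiv:1609.08522 (2016).

[12] F. Salehi, K. Jaganathan and B. Hassibi, "Multiple illumination phaseless super-resolution (MIPS) with applications to phaseless DOA estimation and diffraction imaging," arXiv:1701.03515 (2017).

[13] R. Zhang and H. Zhang, "Stability of sparse crystallographic phase retrieval," arXiv:2611.40405 (2026).

[14] J. Rosenblatt and P. D. Seymour, "The structure of homometric sets," SIAM Journal on Algebraic and Discrete Methods 3 (1982): 343–350.

[15] H. Hong, A. Ovchinnikov, G. Pogudin and C. Yap, "Global identifiability of differential models," Communications on Pure and Applied Mathematics 73 (2020): 1831–1879.

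[16] B. Ådlandsvik, "Joins and higher secant varieties," Mathematica Scandinavica 61 (1987): 213–222.

[17] A. Taveira Blomenhofer and A. Casarotti, "Nondefectivity of invariant secant varieties," arXiv:2312.12335 (2023).

[18] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer (1998).

[19] J. Alexander and A. Hirschowitz, "Polynomial interpolation in several variables," Journal of Algebraic Geometry 4 (1995): 201–222.
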